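# An entropy gap for texture synthesis with interactions of bounded order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can pair potentials with large enough neighborhoods synthesize an arbitrary texture? We show that they cannot, if the synthetic images are to have both the pattern frequencies and the entropy of the original. Consider a stationary finite-state field whose conditional distributions contain a nonzero interaction of order greater than $r$ among configurations of positive probability. Every $r$-body model that matches its pattern frequencies loses a fixed amount of entropy per site, whatever the range, strength, inhomogeneity or phase of the model. Hidden variables can make up the loss only by carrying information proportional to the volume. Among stationary binary fields with trivial tail and local characteristics bounded away from zero, pair models reproduce exactly the Ising models with summable couplings. For weak binary interactions of finite range, no $r$-body model improves, to leading order in its divergence from the target, on deleting the higher-order terms.

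*Key words and phrases.* Markov random fields, Gibbs random fields, texture synthesis, higher-order interactions, entropy, Boltzmann machines.

## 1. Introduction

With texture synthesis in view, Ji and Seymour (1996) gave a consistent rule for choosing among Markov random fields induced by pair potentials. Csiszár and Talata (2006) later treated general Markov fields with a growing list of neighborhoods. Such results presuppose that some candidate is right. In their closing remarks, Ji and Seymour contrast two ways of making the candidates rich enough for real textures. Their own keeps pair potentials and varies the neighborhood. The other enlarges the site variables, as in Künsch, Geman and Kehagias (1995), who proved that hidden nearest-neighbor fields are weakly dense among stationary fields. We show that the first approach meets an obstruction which no neighborhood, coupling strength, phase or estimator can remove.

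Second-order statistics are known not to determine a texture [Diaconis and Freedman (1981)], and higher-order potentials have been advocated on empirical grounds [Zhu, Wu and Mumford (1997); Tjelmeland and Besag (1998)]. Maximum entropy arguments [Csiszár (1975)] can show that a pair model gives the true texture a poor likelihood. They do not show that the samples of every pair model are poor.

Nor can one pass to the limit in the local characteristics. Overwriting one site in each large block by a checksum hardly changes frequencies or entropy, yet it makes every site a function of the others. Strong couplings can create constraints of this kind. Moreover, pair models with auxiliary spins simulate every interaction [De las Cuevas and Cubitt (2016); Kohler and Cubitt (2019)]. It is therefore conceivable that a long-range model could use a vanishing fraction of its pixels to impose higher-order structure on the rest. Our results exclude this when the structure shows in positive conditional probabilities. Structure that consists only of forbidden configurations is not covered.

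The closest work we know concerns Boltzmann machines. Younes (1996) showed that one hidden spin per higher-order term is enough, and Montúfar and Rauh (2017) reduced this number. Martens, Chattopadhyay, Pitassi and Zemel (2013) proved lower bounds for explicit distributions, assuming a restricted architecture and a bound on the weights. See Reinhart and De les Coves (2026) for recent work on efficient representation. Our lower bound is linear in the volume, so it matches the order of Younes's construction. It allows any architecture, arbitrary weights and errors at a small positive fraction of the sites.

Section 2 fixes the framework, and Section 3 states the main results. Section 4 gives the inequalities behind them. Section 5 treats weak interactions, and Section 6 contains some remarks. The proofs are collected in the Appendix.

## 2. Framework

Let $S$ be a finite set, and let $d,r\ge1$. Let $X=\{X_j,\ j\in\mathbb Z^d\}$ be a stationary $S$-valued field with law $P$. Write $\Lambda(n)$ for a cube of side $n$ and $N=n^d$. Entropy, mutual information and Kullback–Leibler divergence are denoted by $H$, $I$ and $K(\cdot\|\cdot)$. The entropy per site is
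$$h=h(P)=\lim_n H(X_{\Lambda(n)})/N=\inf_n H(X_{\Lambda(n)})/N .$$

We call $P$ *positive* if, for each finite $B$, all the probabilities $P(X_B=\xi\mid X_{B^c})$ are almost surely positive. We call it *uniformly positive* if the single-site conditional probabilities, or local characteristics, are almost surely bounded below by a positive constant. For background on Gibbs fields see Georgii (1988).

**Definition 1.** Let $\Lambda$ be finite. A real function on $S^\Lambda$ has *order $r$* if it is a sum of functions of at most $r$ sites each. A *model of order $r$* is a probability distribution of the form
$$\nu(x)=e^{q(x)}\,1\{q'(x)=0\},\tag{2.1}$$
where $q$ and $q'$ have order $r$.

No bound on range or coefficients is imposed, and no translation invariance. Several constraints can be merged into one by a generic linear combination. Conditioning on some of the sites gives a model of order $r$ on the others.

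**Example 1.** A finite-volume Gibbs distribution for a pair potential, with any boundary condition, is a model of order 2. Hence any Gibbs field for a finite-range pair potential, restricted to $\Lambda(n)$, is a mixture of $\exp O(n^{d-1})$ such models. This includes all the candidates of Ji and Seymour, in all their phases.

**Example 2.** The uniform distribution on the ground states of a pair energy is a model of order 2. So is the uniform distribution on the images with a prescribed histogram and prescribed co-occurrence counts at any set of lags.

**Example 3.** The visible part of a Boltzmann machine with $m$ hidden binary units is a mixture of $2^m$ models of order 2.

We next measure the failure of a distribution $\mu$ on $S^B$ to have order $r$. Partition $B$ into $r+1$ nonempty parts and choose two distinct patterns on each part. The $2^{r+1}$ combinations $\xi^\omega$, $\omega\in\{0,1\}^{r+1}$, form a *box*. For a box contained in the support of $\mu$, put
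$$a=\min_\omega\mu(\xi^\omega),\qquad \kappa=\sum_\omega(-1)^{|\omega|}\log\mu(\xi^\omega).$$
Thus $\kappa$ is the usual highest-order contrast of a $2\times\dots\times2$ table. Define
$$\gamma(\mu)=2^{-r-2}\max\ a\,\bigl(1-\operatorname{sech}(\kappa/2)\bigr),\tag{2.2}$$
where the maximum is over these boxes and is zero if there are none.

The function $\gamma$ is continuous on the whole simplex, since the term for a box tends to zero with $a$. For strictly positive $\mu$, we have $\gamma(\mu)=0$ if and only if $\log\mu$ has order $r$. Indeed, a function of order $r$ has zero contrasts. Conversely, each term on more than $r$ sites in the Möbius expansion of $\log\mu$ is a signed sum of contrasts.

**Definition 2.** The field $P$ has an *interaction of order greater than $r$* if, for some finite $B$,
$$E\,\gamma\bigl(P(X_B=\cdot\mid X_{B^c})\bigr)>0 .$$

**Example 4.** Let $S=\{-1,1\}$ and $\chi_A(x)=\prod_{j\in A}x_j$. Let $P$ be a stationary Gibbs field with energy $-\sum_A b_A\chi_A$, where the $b_A$ are translation invariant and $\sum_{A\ni 0}|b_A|<\infty$. Suppose that $b_{A_0}\neq0$ for some $A_0$ with $|A_0|>r$. For $B\subset A_0$ with $|B|=r+1$, the conditional contrast is
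$$\kappa=\pm2^{r+1}\sum_{A\supset B}b_A\chi_{A\setminus B}(x).$$
This function is continuous and not identically zero, and $P$ has full support. So Definition 2 applies at every positive temperature and in every stationary phase.

## 3. The synthesis problem and the main results

For a finite window $\Delta$ and $x\in S^{\Lambda(n)}$, let $\hat P_\Delta(x)$ be the empirical distribution of the patterns $x_{\Delta+j}$ with $\Delta+j\subset\Lambda(n)$. Let $P_\Delta$ be the law of $X_\Delta$. The images that resemble the texture form the set
$$\mathcal T_n(\Delta,\varepsilon)=\{x:\ \|\hat P_\Delta(x)-P_\Delta\|_1\le\varepsilon\}.$$
Resemblance alone asks too little, since a point mass at one good image is a model of order 1. A synthesizer should also produce the variety of the original.

**Definition 3.** The field $P$ is *$r$-reproducible* if there are models $\nu_n$ of order $r$ on $\Lambda(n)$ such that $E_{\nu_n}\hat P_\Delta\to P_\Delta$ for every finite $\Delta$, and $\liminf H(\nu_n)/N\ge h(P)$.

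The central result is an inequality that holds for all models of order $r$ at once.

**Proposition 1.** *Let $P$ be stationary, with an interaction of order greater than $r$. There are a cube $\Delta$, a function $f:S^\Delta\to\mathbb R$ with $Ef(X_\Delta)<h(P)$, and a constant $C$ with the following property. For every $n$ and every model $\nu$ of order $r$ on $\Lambda(n)$,*
$$\sum_x\nu(x)^{1/2}e^{-F(x)/2}\le e^{Cn^{d-1}},\qquad\text{where } F(x)=\sum_{j:\,\Delta+j\subset\Lambda(n)}f(x_{\Delta+j}).\tag{3.1}$$

By Jensen's inequality, (3.1) gives
$$H(\nu)\le E_\nu F+2Cn^{d-1}.\tag{3.2}$$
The law of $X_{\Lambda(n)}$ violates (3.2) by an amount proportional to $N$. In the next two theorems we keep this $\Delta$ and put
$$c=\tfrac15\bigl(h-Ef(X_\Delta)\bigr)>0 .$$

**Theorem 1.** *Let $P$ be stationary, with an interaction of order greater than $r$. There are $\varepsilon>0$ and $n_0$ such that, for every $n\ge n_0$ and every model $\nu$ of order $r$ on $\Lambda(n)$, some set $\mathcal G$ of at most $e^{(h-c)N}$ images satisfies*
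$$\nu\bigl(\mathcal T_n(\Delta,\varepsilon)\setminus\mathcal G\bigr)\le e^{-cN}.$$

An ergodic texture has about $e^{hN}$ typical images. A model whose samples resemble it therefore draws them from an exponentially smaller repertoire.

**Theorem 2.** *Let $P$ be as in Theorem 1. Let $Y_n$ be a random image on $\Lambda(n)$ whose conditional law, given some random variable $W_n$, is almost surely a model of order $r$.*

(a) *If $E\hat P_\Delta(Y_n)\to P_\Delta$, then $\limsup H(Y_n\mid W_n)/N\le h-c$. In particular, $P$ is not $r$-reproducible. If also $H(Y_n)/N\to h$, then $\liminf I(Y_n;W_n)/N\ge c$.*

(b) *There are $\delta>0$ and $n_1$, depending only on $P$ and $r$, with the following property. If $n\ge n_1$ and $I(Y_n;W_n)\le cN$, then in every coupling $Y_n$ and $X_{\Lambda(n)}$ differ on average at $\delta N$ sites or more.*

(c) *If $P$ is ergodic and $W_n$ takes at most $e^{cN/2}$ values, then the total variation distance between the laws of $Y_n$ and $X_{\Lambda(n)}$ tends to 1.*

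**Remark.** Let $Q$ be a stationary Gibbs field for a finite-range potential with at most $r$ sites in each term. Conditioning on the boundary layer in (3.2) and letting $n\to\infty$ gives $h(Q)\le E_Qf$. So every such $Q$ in a fixed weak neighborhood of $P$ has $h(Q)\le h(P)-c$. By (b), every such $Q$ is at Ornstein distance at least $\delta$ from $P$. Neither bound depends on the range, strength or phase of $Q$.

For broad classes of fields, the obstruction just described is the only one.

**Theorem 3.** *Let $P$ be stationary, ergodic and positive. Consider the following statements.*

(i) *$P$ is $r$-reproducible.*

(ii) *For each finite $B$, the law of $X_B$ given $X_{B^c}$ is almost surely a model of order $r$.*

*Then* (i) *implies* (ii). *The converse holds in each of these cases:*

(A) *$I(X_{\Lambda(n)};X_{\Lambda(n)^c})=o(N)$;*

(B) *$P$ is uniformly positive and has trivial tail $\sigma$-field.*

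*In case* (B), *either statement implies that the conditional probabilities of $P$ on finite sets have continuous versions.*

Case (A) includes sitewise functions of finite-state Markov fields of finite range, since the mutual information is then $O(n^{d-1})$. It also includes Gibbs fields with absolutely summable translation-invariant potentials. In case (B) the Gibbs property is a conclusion and not an assumption.

**Corollary 1.** *Let $P$ be a stationary, uniformly positive, $\{-1,1\}$-valued field with trivial tail. Then $P$ is 2-reproducible if and only if*
$$P(X_0=s\mid X_j,\ j\ne0)\ \propto\ \exp\Bigl\{s\Bigl(\beta_0+\sum_{j\ne0}\beta_jX_j\Bigr)\Bigr\}$$
*for constants satisfying $\beta_j=\beta_{-j}$ and $\sum_j|\beta_j|<\infty$.*

**Example 5.** Take the plus phase of the planar Ising model and keep only the spins on $2\mathbb Z^2$. The resulting field is uniformly positive and has trivial tail. At sufficiently low temperature its conditional probabilities have no continuous versions [van Enter, Fernández and Sokal (1993)]. By Theorem 3 it fails (ii), so Theorems 1 and 2 apply for every $r$. Thus subsampling a nearest-neighbor texture can put it beyond the reach of all models of bounded order.

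## 4. Some inequalities for models of bounded order

The difficulty is that the weights $e^{q}$ in (2.1) are arbitrary. Analytic continuation replaces them by oscillating factors $e^{\mathrm iyq}$, which have modulus one. These can be eliminated by the Cauchy–Schwarz inequality, however large $q$ is.

The elimination step is known. It goes back to Babai, Nisan and Szegedy (1992). Viola and Wigderson (2008) use it on products of independent blocks, and Conlon, Hàn, Person and Schacht (2012) use a doubling scheme of the kind below.

Let $Z_1,\dots,Z_k$ be independent finite-valued random variables, with $k>r$. Let $\mathcal S$ be the family of $r$-element subsets of $\{1,\dots,k\}$. For $\omega\in\{0,1\}^{\mathcal S}$, let $Z^\omega_l$ be a copy of $Z_l$ labelled by the restriction of $\omega$ to $\{T\in\mathcal S:l\notin T\}$. Copies with the same $l$ and the same label are identical, and all distinct copies are independent. Write $\mathsf c$ for complex conjugation.

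**Lemma 1.** *Let $\varphi$ be a sum of real functions of at most $r$ of the $Z_l$ each. For every complex function $\Psi$,*
$$\bigl|E\,\Psi(Z)e^{\mathrm i\varphi(Z)}\bigr|^{2^{|\mathcal S|}}\le E\prod_{\omega}\mathsf c^{|\omega|}\Psi(Z^\omega).$$

The next lemma is the main step. It says that local obstructions multiply, even though the model may couple different blocks in any way.

**Lemma 2.** *Let $B_1,\dots,B_m$ be disjoint finite sets, let $\mu_t$ be a distribution on $S^{B_t}$, and let $\mu=\mu_1\otimes\dots\otimes\mu_m$. Every model $\nu$ of order $r$ on $\bigcup_tB_t$ satisfies*
$$\sum_x\sqrt{\nu(x)\mu(x)}\le\exp\Bigl\{-\sum_{t=1}^m\gamma(\mu_t)\Bigr\}.$$

**Remark.** Complex interpolation has been used for entropy inequalities in quantum information theory [Wilde (2015)]. The passage from Lemma 2 to Proposition 1 conditions on a corridor between blocks, as in the coding method of Besag (1974) and in Ji and Seymour (1996). Here the blocks need not be conditionally independent under either $P$ or $\nu$.

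The last lemma supplies the continuity in Theorem 3. Fix $s_0\in S$, let $x^{j\to s}$ be $x$ with $x_j$ replaced by $s$, and put
$$\nabla_{j,s}\lambda(x)=\lambda(x^{j\to s})-\lambda(x^{j\to s_0}).$$

**Lemma 3.** *Let $P$ be positive, with trivial tail, and let $k\ge0$. A bounded measurable function whose $(k+1)$-fold differences all vanish almost surely is almost surely equal to a continuous function.*

Its proof adapts the argument for weak continuity of polynomials on $c_0$ [cf. Pełczyński (1957)].

## 5. Weak interactions

For weak interactions the obstruction can be evaluated to leading order. Let $S=\{-1,1\}$. Let $b_A$ be translation-invariant coefficients of finite range, with $b_A\ne0$ for some $|A|>r$. With all sums over $A\subset\Lambda(n)$, put
$$L=\sum_{1\le|A|\le r}b_A\chi_A,\qquad G=\sum_{|A|>r}b_A\chi_A,\qquad v=\sum_{|A|>r}b_A^2 .$$
Then $v/N$ has a positive limit. Let $P_{\beta,n}$ be the distribution on $S^{\Lambda(n)}$ proportional to $e^{\beta(L+G)}$.

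**Theorem 4.** *There are positive constants $C$, $c_1$ and $t_0$, depending only on $\{b_A\}$, $r$ and $d$, such that the following hold for every $n$.*

(a) *If $0<|\beta|\le t_0$, then*
$$\Bigl|\inf_\nu K(\nu\|P_{\beta,n})-\tfrac12\beta^2v\Bigr|\le\frac{C\beta^2N}{\sqrt{\log(1/|\beta|)}},$$
*where the infimum is over all models of order $r$. The model proportional to $e^{\beta L}$ has divergence $\frac12\beta^2v+O(|\beta|^3N)$.*

(b) *If $0<\theta\le t_0$ and a model $\nu$ of order $r$ has $|E_\nu G|\ge\theta N$, then*
$$N\log2-H(\nu)\ge c_1\theta^2\log(1/\theta)\,N .$$

By (a), all the freedom in (2.1) gains nothing at leading order over deleting $G$. For comparison with (b), a distribution proportional to $e^{tG}$ reaches $EG=\theta N$, for large $n$, at an entropy cost of $O(\theta^2N)$. The cost to a model of order $r$ is larger by a factor that is unbounded as $\theta\to0$.

## 6. Concluding remarks

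For a Markov texture with a positive specification and a genuine interaction among three or more sites, the comparison raised by Ji and Seymour has a definite outcome. Enlarging the neighborhood of a pair potential cannot reproduce both frequencies and entropy. A pair model with hidden variables needs a positive number of hidden bits per site. In the binary case a bounded number per site is enough, by Younes (1996). A selection procedure meant for synthesis should therefore search over the order of interaction, or over hidden states, as well as over neighborhoods.

Definition 2 does not detect structure made only of hard constraints. An example is a field of independent binary triples, each uniform on the patterns of even parity. The proof of Lemma 2 uses only the fact that the indicator in (2.1) is an average of factors $e^{\mathrm i\varphi}$ with $\varphi$ of order $r$. Parity constraints share that property, so this case needs a different argument. We also do not know whether the rate $\theta^2\log(1/\theta)$ in Theorem 4(b) is sharp.

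## APPENDIX

We use the three-lines theorem in the following form. If a function is bounded and analytic on the closed strip $0\le\operatorname{Re}z\le1$, then any bound for its modulus on the two boundary lines holds throughout the strip. We also use the identity
$$1\{q'(x)=0\}=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Te^{\mathrm iuq'(x)}\,du.\tag{A.1}$$

**Proof of Lemma 1.** Write $e^{\mathrm i\varphi}=\prod_{T\in\mathcal S}g_T$, where $|g_T|=1$ and $g_T$ depends only on $(Z_l)_{l\in T}$. For $\mathcal S'\subset\mathcal S$, define the copies $Z^\omega$, $\omega\in\{0,1\}^{\mathcal S'}$, as before with $\mathcal S'$ in place of $\mathcal S$. We claim that
$$|E\Psi e^{\mathrm i\varphi}|^{2^{|\mathcal S'|}}\le\Bigl|E\prod_{\omega\in\{0,1\}^{\mathcal S'}}\mathsf c^{|\omega|}\Bigl(\Psi\prod_{T\notin\mathcal S'}g_T\Bigr)(Z^\omega)\Bigr|.$$
This is trivial when $\mathcal S'$ is empty.

To add a set $T$ to $\mathcal S'$, condition on all copies of the $Z_l$ with $l\in T$. The factors coming from $g_T$ become constants of modulus one. If $\Pi$ is the product of the other factors, the square of the right side is at most
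$$E\,\bigl|E(\Pi\mid\text{these copies})\bigr|^2.$$
Expand the squared modulus by duplicating every copy of the $Z_l$ with $l\notin T$. This gives the claim for $\mathcal S'\cup\{T\}$, with a nonnegative expectation on the right. The case $\mathcal S'=\mathcal S$ is the lemma. □

**Proof of Lemma 2.** For each $t$ with $\gamma(\mu_t)>0$, choose a box attaining the maximum in (2.2), with values $a_t>0$ and $\kappa_t\ne0$. Sums and products below run over these $t$. We first show that, for real $y$ and every $\varphi$ of order $r$,
$$\bigl|E_\mu e^{\mathrm iy\log\mu+\mathrm i\varphi}\bigr|\le\exp\Bigl\{-2^{-r-1}\sum_ta_t(1-\cos\kappa_ty)\Bigr\}.\tag{A.2}$$

The distribution $\mu_t$ is a mixture of the uniform distribution on its box, with weight $2^{r+1}a_t$, and a remainder. Sample each block from this mixture, and call $t$ *active* if the uniform component is used. Condition on the active set and on the configurations in all other blocks.

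Each active block is then described by $r+1$ independent fair bits. Let $Z_l$ collect the $l$th bits of all the active blocks. Every site is a function of a single $Z_l$, so $\varphi$ is a sum of functions of at most $r$ of $Z_1,\dots,Z_{r+1}$.

Apply Lemma 1 with $k=r+1$ and $\Psi=e^{\mathrm iy\log\mu}$. There are two copies of each $Z_l$, and the right side factorizes over the active blocks. In block $t$, the alternating sum of $\log\mu_t$ vanishes unless the two copies differ in all $r+1$ bits. That event has probability $2^{-r-1}$, and on it the sum is $\pm\kappa_t$ with a fair sign. The conditional expectation of $e^{\mathrm iy\log\mu+\mathrm i\varphi}$ therefore has modulus at most
$$\prod_{t\text{ active}}\bigl[1-2^{-r-1}(1-\cos\kappa_ty)\bigr]^{2^{-r-1}}\le\prod_{t\text{ active}}\bigl[1-4^{-r-1}(1-\cos\kappa_ty)\bigr].$$
Averaging over the active set gives $\prod_t[1-2^{-r-1}a_t(1-\cos\kappa_ty)]$. This proves (A.2).

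Now define the entire function
$$\Phi(z)=\sum_{x:\ \nu(x)\mu(x)>0}\nu(x)^{1-z}\mu(x)^z .$$
It is bounded on the strip, and $|\Phi(\mathrm iy)|\le1$. By (2.1),
$$\Phi(1+\mathrm iy)=E_\mu\bigl[1\{q'=0\}\,e^{\mathrm iy\log\mu-\mathrm iyq}\bigr].$$
By (A.1), the modulus of this expression is at most the right side of (A.2).

Let
$$\psi_t(z)=z-\frac{\sinh\kappa_tz}{\sinh\kappa_t}.$$
The real part of $\psi_t$ is bounded on the strip. It equals $0$ at $z=\mathrm iy$ and $1-\cos\kappa_ty$ at $z=1+\mathrm iy$. Hence
$$\Phi(z)\exp\Bigl\{2^{-r-1}\sum_ta_t\psi_t(z)\Bigr\}$$
has modulus at most 1 on both boundary lines, and so also at $z=1/2$. Since $\psi_t(1/2)=\frac12(1-\operatorname{sech}(\kappa_t/2))$, the lemma follows. □

**Proof of Proposition 1.** *Construction of $f$.* Let $B$ be as in Definition 2, and let $\Gamma>0$ be the expectation there. As a cube $D\supset B$ increases to $\mathbb Z^d$, the law of $X_B$ given $X_{D\setminus B}$ converges almost surely to its law given $X_{B^c}$. Entropy and $\gamma$ are bounded and continuous. We may therefore fix $D$, and strictly positive distributions $\mu_\eta$ on $S^B$ indexed by $\eta\in S^{D\setminus B}$, such that, with $\eta=X_{D\setminus B}$,
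$$E\bigl[-\log\mu_\eta(X_B)-2\gamma(\mu_\eta)\bigr]\le H(X_B\mid X_{B^c})-\Gamma.\tag{A.3}$$
Strict positivity is obtained by mixing the conditional laws with a small multiple of the uniform distribution.

Let $\Delta$ be a cube tiled by $m$ translates $D_t$ of $D$. Let $B_t\subset D_t$ be the corresponding translates of $B$, and let $\Delta^*=\Delta\setminus\bigcup_tB_t$. Choose a strictly positive distribution $\pi$ on $S^{\Delta^*}$ with $-E\log\pi(X_{\Delta^*})\le H(X_{\Delta^*})+1$. Writing $\eta_t=x_{D_t\setminus B_t}$, define
$$g(x_\Delta)=-\log\pi(x_{\Delta^*})+\sum_{t=1}^m\bigl[-\log\mu_{\eta_t}(x_{B_t})-2\gamma(\mu_{\eta_t})\bigr],\qquad f=g/|\Delta|.$$
Since conditioning reduces entropy, the chain rule and stationarity give
$$H(X_\Delta)\ge H(X_{\Delta^*})+mH(X_B\mid X_{B^c}).$$
Together with (A.3), this yields
$$Ef(X_\Delta)\le\frac{H(X_\Delta)+1}{|\Delta|}-\frac{\Gamma}{|D|}.$$
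Fix $m$ so large that the right side is less than $h$.

*Proof of* (3.1). Sort the $j$ with $\Delta+j\subset\Lambda(n)$ into $|\Delta|$ classes, according to their residues modulo the side of $\Delta$. For a class $u$, put $F_u(x)=\sum_{j\in u}g(x_{\Delta+j})$. Then $F$ is the average of the $F_u$. By convexity of the exponential, it is enough to prove (3.1) for each $F_u$.

The cubes $\Delta+j$, $j\in u$, are disjoint and leave a set $R$ of $O(n^{d-1})$ sites uncovered. Write $x=(\zeta,\xi)$, where $\xi$ is the configuration on all the translates of $B$ chosen in these cubes, and $\zeta$ is the rest. Then
$$e^{-F_u(x)}=\Pi(\zeta)\,\mu^\zeta(\xi)\,e^{2\Sigma(\zeta)}.$$
Here $\Pi(\zeta)$ is the product of the factors $\pi$, $\mu^\zeta$ is the product of the distributions $\mu_\eta$ selected by $\zeta$, and $\Sigma(\zeta)$ is the sum of their values of $\gamma$.

Whenever $\nu(\zeta)>0$, the conditional law $\nu(\cdot\mid\zeta)$ is a model of order $r$. Lemma 2 and the Cauchy–Schwarz inequality now give
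$$\sum_x\nu(x)^{1/2}e^{-F_u(x)/2}\le\sum_\zeta\sqrt{\nu(\zeta)\Pi(\zeta)}\le\Bigl(\sum_\zeta\Pi(\zeta)\Bigr)^{1/2}=|S|^{|R|/2}.\qquad\square$$

**Proof of Theorem 1.** Since $Ef(X_\Delta)=h-5c$, there is $\varepsilon>0$ such that $F\le(h-4c)N$ on $\mathcal T_n(\Delta,\varepsilon)$ for all large $n$. Let
$$\mathcal G=\{x:\nu(x)\ge e^{-(h-c)N}\},$$
which has at most $e^{(h-c)N}$ elements. On $\mathcal T_n(\Delta,\varepsilon)\setminus\mathcal G$,
$$\nu(x)\le\nu(x)^{1/2}e^{-(h-c)N/2}\le e^{-3cN/2}\,\nu(x)^{1/2}e^{-F(x)/2}.$$
Sum over $x$ and apply (3.1). □

**Proof of Theorem 2.** Applying (3.2) conditionally on $W_n$ gives
$$H(Y_n\mid W_n)\le EF(Y_n)+2Cn^{d-1}.\tag{A.4}$$
Under the hypothesis of (a), $EF(Y_n)/N\to h-5c$. This proves (a).

For (b), suppose that some coupling has at most $\delta N$ disagreements on average, where $\delta\le1/2$. Then
$$EF(Y_n)\le(h-5c)N+2\delta|\Delta|\,\|f\|_\infty N+O(n^{d-1}).$$
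Fano's inequality at each site, together with concavity, gives
$$H(Y_n)\ge H(X_{\Lambda(n)})-H(X_{\Lambda(n)}\mid Y_n)\ge N\bigl(h-H_2(\delta)-\delta\log|S|\bigr),$$
where $H_2$ is the binary entropy function. If $I(Y_n;W_n)\le cN$, then (A.4) implies
$$4c\le H_2(\delta)+\delta\log|S|+2\delta|\Delta|\,\|f\|_\infty+O(1/n).$$
This is false for small $\delta$ and large $n$.

For (c), let $\mathcal G'$ be the union of the sets $\mathcal G$ of Theorem 1 over the values of $W_n$. Then $|\mathcal G'|\le e^{(h-c/2)N}$. The image $Y_n$ lies in $\mathcal T_n(\Delta,\varepsilon)\setminus\mathcal G'$ with probability at most $e^{-cN}$.

For ergodic $P$, the Shannon–McMillan theorem states that $-N^{-1}\log P_{\Lambda(n)}(X_{\Lambda(n)})\to h$ in probability [Föllmer (1973)]. Hence $P(X_{\Lambda(n)}\in\mathcal G')\to0$. By the ergodic theorem, $P(X_{\Lambda(n)}\in\mathcal T_n(\Delta,\varepsilon))\to1$. This proves (c). □

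**Proof of Lemma 3.** By positivity, a property that holds almost surely also holds, for almost every $x$, at all finite modifications of $x$.

We use induction on $k$. Let $\lambda$ be the function. If $k=0$, it is almost surely unchanged by finite modifications. It then agrees almost surely with a tail-measurable function, and so is constant.

Let $k\ge1$. By induction, each $\nabla_{j,s}\lambda$ agrees almost surely with a continuous function $u_{j,s}$. Choose $x^*$ so that these identities, and the bound on $\lambda$, hold throughout the set $\mathcal X$ of finite modifications of $x^*$. Uniform continuity of the $u_{j,s}$ gives the following property.

(∗) For each finite $A$ and $\eta>0$ there is a finite $A'\supset A$ such that, if $x,y\in\mathcal X$ agree on $A'$, then making the same change to both on $A$ alters $\lambda(y)-\lambda(x)$ by at most $\eta$.

We claim that $\lambda$ is uniformly continuous on $\mathcal X$. Otherwise there is $\varepsilon>0$ such that, for every finite set, some $x,y\in\mathcal X$ agreeing on that set have $|\lambda(y)-\lambda(x)|\ge3\varepsilon$. Given a finite $A$, use (∗) with $\eta=\varepsilon$ to reset such a pair to $x^*$ on $A$. One member $y^A$ of the new pair satisfies
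$$y^A=x^*\text{ on }A,\qquad|\lambda(y^A)-\lambda(x^*)|\ge\varepsilon.$$
As $A$ increases to $\mathbb Z^d$, one sign of this difference occurs infinitely often. Replacing $\lambda$ by $-\lambda$ if necessary, we may assume that the difference is at least $\varepsilon$ for every $A$.

Choose $x\in\mathcal X$ with $\lambda(x)>\sup_{\mathcal X}\lambda-\varepsilon/2$. Let $A$ be the set where $x\ne x^*$, and take $A'$ from (∗) with $\eta=\varepsilon/2$. Change both $x^*$ and $y^{A'}$ to agree with $x$ on $A$. The first becomes $x$. The second becomes a point of $\mathcal X$ where $\lambda$ is at least $\lambda(x)+\varepsilon/2$. This contradiction proves the claim.

Since $\mathcal X$ is dense, $\lambda|_{\mathcal X}$ extends to a continuous function $\lambda^*$, and $\nabla_{j,s}\lambda^*=u_{j,s}$ everywhere. The case $k=0$ shows that $\lambda-\lambda^*$ is almost surely constant. □

**Proof of Theorem 3.** If $P$ is positive and (ii) fails, then $P$ has an interaction of order greater than $r$. By Theorem 2(a), (i) fails.

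Assume (ii) and (A). By the ergodic theorem, $E(\hat P_\Delta\mid X_{\Lambda(n)^c})\to P_\Delta$ in probability for each $\Delta$. A diagonal argument gives sets $\mathcal E_n$ of exterior configurations, with probability tending to 1, on which this convergence is uniform for each $\Delta$. We may also assume that the conditional laws given points of $\mathcal E_n$ are models of order $r$.

The entropy of the conditional law on $\Lambda(n)$ is at most $N\log|S|$. By (A), its mean is at least $hN-o(N)$. So for some point of $\mathcal E_n$ it is at least $hN-o(N)$. Taking $\nu_n$ to be the corresponding conditional law proves (i).

Now assume (ii) and (B). For $s,s'\in S$, let $\lambda_{s,s'}$ be the conditional log odds of $s$ against $s'$ at the origin. This function is bounded. By (ii), it almost surely has order $r-1$ as a function of any finite set of other sites, so its $r$-fold differences vanish. By Lemma 3 it has a continuous version.

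For a finite $\Lambda$ and $\xi,\xi'\in S^\Lambda$, change $\xi'$ into $\xi$ one site at a time. This writes
$$\log\frac{P(X_\Lambda=\xi\mid x_{\Lambda^c})}{P(X_\Lambda=\xi'\mid x_{\Lambda^c})}$$
as a sum of translates of the functions $\lambda_{s,s'}$, one for each site of $\Lambda$. Hence all these conditional probabilities have continuous versions.

Changing the exterior alters the term at site $j$ by an amount that tends to zero, uniformly, as the distance from $j$ to $\Lambda^c$ grows. For $\Lambda=\Lambda(n)$ the total change is therefore $o(N)$. It follows that the conditional probabilities of any $\xi$ under two exteriors differ by a factor of at most $e^{o(N)}$, uniformly in $\xi$. This gives (A), and hence (i). □

**Proof of Corollary 1.** A stationary field with trivial tail is ergodic. Uniform positivity implies positivity, since modifying one site at a time preserves almost sure statements. So Theorem 3 applies, in case (B).

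If $P$ is 2-reproducible, the preceding proof shows that $\lambda=\lambda_{1,-1}$ is continuous, with second differences that vanish almost surely. They vanish everywhere, since $P$ has full support. Each difference $\lambda(x^{j\to1})-\lambda(x^{j\to-1})$ is thus continuous and unchanged by finite modifications, so it is a constant $4\beta_j$.

Boundedness of $\lambda$ gives $\sum_j|\beta_j|<\infty$. Continuity then gives $\lambda=2\beta_0+2\sum_{j\neq0}\beta_jx_j$ for some $\beta_0$. The number $4\beta_j$ is the conditional log odds ratio of the sites $0$ and $j$, so $\beta_j=\beta_{-j}$ by stationarity. Conversely, local characteristics of the stated form imply (ii) with $r=2$. □

The proof of Theorem 4 uses a standard high-temperature estimate.

**Lemma A.1.** *Let $V=\sum_{\alpha=1}^Mc_\alpha\chi_\alpha$, where the $\chi_\alpha$ are distinct nonempty products of independent fair signs, each sharing a sign with at most $k$ of the others. There are $\rho_0>0$ and $C$, depending only on $k$, such that for complex $c_\alpha$ with $|c_\alpha|\le\rho\le\rho_0$,*
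$$Ee^V=\exp\Bigl\{\tfrac12\sum_\alpha c_\alpha^2+\mathcal R\Bigr\},\qquad|\mathcal R|\le CM\rho^3,$$
*where $\mathcal R$ is analytic in the coefficients.*

**Proof.** Expand $\prod_\alpha[1+(e^{c_\alpha\chi_\alpha}-1)]$. This writes $Ee^V$ as a polymer partition function on a graph of degree at most $k$. A connected set of $l$ indices has weight of modulus at most $(e^\rho-1)^l$. By the cluster expansion of Kotecký and Preiss (1986), there is $\rho_0=\rho_0(k)$ such that this function has an analytic logarithm, bounded by a constant times $M$, on $\max_\alpha|c_\alpha|\le2\rho_0$. Apply Cauchy's estimates to $z\mapsto\log Ee^{zV}$ on $|z|\le2\rho_0/\rho$, and use $EV=0$ and $EV^2=\sum_\alpha c_\alpha^2$. □

**Proof of Theorem 4.** Let $U$ be the uniform distribution on $S^{\Lambda(n)}$, and put $K_\nu=K(\nu\|U)=N\log2-H(\nu)$. Constants below depend only on $\{b_A\}$, $r$ and $d$.

*Step 1.* For small complex $w$ and every $\varphi$ of order $r$,
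$$\bigl|E_Ue^{wG+\mathrm i\varphi}\bigr|\le\exp\bigl\{\tfrac12\operatorname{Re}(w^2)\,v+C|w|^3N\bigr\}.\tag{A.5}$$

Color the sites by their residues modulo an integer larger than the range. Then the sites of each $A$ with $b_A\ne0$ have distinct colors, and there are more than $r$ colors. Let $Z_l$ collect the spins of color $l$, and apply Lemma 1 with $\Psi=e^{wG}$. The right side is $Ee^V$, where
$$V=\sum_\omega\sum_{|A|>r}(\mathsf c^{|\omega|}w)\,b_A\,\chi_A(Z^\omega).$$

Each $A$ occurring here has more than $r$ colors, so every $T\in\mathcal S$ omits one of them. The labels of the copies used in $\chi_A(Z^\omega)$ therefore determine $\omega$, and all the products of signs in $V$ are distinct. There are $O(N)$ of them, and each shares a sign with a bounded number of others. Half of the $\omega$ have $|\omega|$ odd, so the squared coefficients sum to $2^{|\mathcal S|}\operatorname{Re}(w^2)v$. Lemma A.1 gives (A.5).

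*Step 2.* For small real $t\ne0$ and every model $\nu$ of order $r$,
$$tE_\nu G\le Ct^2N+\frac{3K_\nu}{\log(1/|t|)}.\tag{A.6}$$

Put $M=\frac13\log(1/|t|)$ and $w(z)=t\sinh(Mz)$. Define
$$\Phi(z)=\sum_{x:\ \nu(x)>0}\nu(x)^{1-z}U(x)^z\exp\bigl\{w(z)G(x)-\tfrac12w(z)^2v\bigr\}.$$
On the strip, $|w(z)|\le|t|\cosh M\le|t|^{2/3}$, and $\Phi$ is bounded.

On the left boundary, $w(\mathrm iy)=\mathrm it\sin My$ is imaginary, so $|\Phi(\mathrm iy)|\le e^{t^2v/2}$. On the right boundary, (2.1), (A.1) and (A.5) give
$$|\Phi(1+\mathrm iy)|\le e^{C|w|^3N}\le e^{Ct^2N}.$$
Hence $|\Phi|\le e^{Ct^2N}$ throughout the strip.

At $z_1=\operatorname{arsinh}(1)/M\le1/M\le1$ we have $w(z_1)=t$. Jensen's inequality gives
$$\log\Phi(z_1)\ge-z_1K_\nu+tE_\nu G-\tfrac12t^2v,$$
and (A.6) follows. Taking $t=\pm\theta/(2C)$ in (A.6), with $C\ge1$, proves part (b).

*Step 3.* Let $v'=E_UL^2$. By Lemma A.1,
$$K(\nu\|P_{\beta,n})=K_\nu-\beta E_\nu G-\beta E_\nu L+\tfrac12\beta^2(v+v')+O(|\beta|^3N).\tag{A.7}$$
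Put $\eta=\{3/\log(1/|\beta|)\}^{1/2}$, so that $|\beta|\le\eta\le1/2$ for small $\beta$. Inequality (A.6) with $t=\eta\beta$ gives
$$\beta E_\nu G\le\eta K_\nu+C\eta\beta^2N.$$
The inequality $E_\nu\psi\le K_\nu+\log E_Ue^\psi$, applied to $\psi=\beta L/(1-\eta)$, together with Lemma A.1, gives
$$\beta E_\nu L\le(1-\eta)K_\nu+\tfrac12\beta^2v'+C\eta\beta^2N.$$
Substituting both bounds in (A.7) yields $K(\nu\|P_{\beta,n})\ge\frac12\beta^2v-C\eta\beta^2N$.

Finally, let $\nu_0$ be proportional to $e^{\beta L}$. Then
$$K(\nu_0\|P_{\beta,n})=\log E_Ue^{\beta(L+G)}-\log E_Ue^{\beta L}-\beta E_{\nu_0}G.$$
By Lemma A.1, uniformly for complex $w$ with $|w|\le|\beta|$,
$$\log E_Ue^{\beta L+wG}=\tfrac12\beta^2v'+\tfrac12w^2v+O(|\beta|^3N).$$
Cauchy's estimate for the derivative at $w=0$ gives $E_{\nu_0}G=O(\beta^2N)$. Hence $K(\nu_0\|P_{\beta,n})=\frac12\beta^2v+O(|\beta|^3N)$, which completes part (a). □
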